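# Unlabeled Data Make Class Labels Reusable for Arbitrary Adaptive Analyses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for doubly robust self-training assume that the teacher, the loss and the parameter under study were chosen without looking at the labeled data. In practice, one labeled set is consulted many times. We consider $k$ adaptively chosen analyses, each an arbitrary procedure that maps $w$ labeled examples to a number with $\mathrm{poly}(w)$ bits. We assume $K$ classes and polynomially many unlabeled examples from the same covariate distribution. We show that $w\log k\cdot\mathrm{polylog}(wK)$ labels suffice to return, for every analysis, an approximate median of what it would report on fresh data. Up to the polylogarithmic factor, as many labels are needed without adaptivity. Earlier bounds for arbitrary analyses scale as $w\sqrt k$, or as $w^{3/2}\log k$ on a finite domain. Our mechanism runs in exponential time and rests on a reverse hypercontractive inequality for resampled data. Releasing trained models costs more. For bounded losses, a known covariate distribution and a teacher with excess log-loss at most $h$, matching $k$ fresh training runs to within $\alpha$ costs $O(w\min\{k,h/\alpha^2\})$ labels beyond those used for evaluation. This term is necessary when $\max\{\alpha^2,1/w\}\ll h\le 1$.

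## 1 Introduction

Self-training combines a teacher model, a large unlabeled dataset and a small labeled dataset. Zhu et al. (2023) use the labeled data to cancel the bias of the pseudo-labels. The resulting doubly robust loss is unbiased for any teacher, and has small variance when the teacher is accurate.

Their guarantee covers one use of the labeled data, with the teacher and the parameter fixed in advance. When the teacher is learned from the labels, they split the sample. A real pipeline has many such stages. Thresholds and curricula are tuned, architectures are compared, and the student becomes the next teacher (Xie et al., 2020). Splitting at each of $k$ stages multiplies the labeling cost by $k$. Moreover, most stages are not sample averages: a typical one trains a network and reports its validation error. This leads to our question:

> *Given enough unlabeled data, can one labeled set stand in for fresh labels throughout an adaptive sequence of arbitrary analyses?*

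### 1.1 Main results

The answer depends on whether a stage releases a number or a model.

**Theorem 1 (Informal).** *Suppose there are $K$ classes, the labeled and unlabeled covariates have the same distribution, and computation is unrestricted. Consider $k$ adaptively chosen procedures, each designed for $w$ fresh labeled examples.*

1. *If each reports a number with $\mathrm{poly}(w)$ bits, then $w\log k\cdot\mathrm{polylog}(wK)$ labels and polynomially many unlabeled examples suffice to return an approximate median of every report. Order $w\log k$ labels are necessary even without adaptivity.*
2. *Suppose each trains a model for a bounded loss, the covariate distribution is known, and the teacher has excess log-loss at most $h$. Then $\tilde O(w+\alpha^{-2})+O(w\min\{k,h/\alpha^2\})$ labels suffice to release models whose risk is at most $\alpha$ above that of a typical fresh run. The last term is necessary when $\max\{\alpha^2,1/w\}\ll h\le1$.*

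The first part assumes no linearity, stability or bounded complexity of the procedures. Whatever accuracy a procedure gains from a teacher on fresh data is therefore retained under reuse.

The proof builds a generative model of fresh samples from a *fold* of labeled data, with a small weight on pseudo-labeled data. The model is corrected when it answers wrongly. Suppose the fold has about $rw$ examples and $b$ bits about it have leaked. Our key inequality implies that only about $b/r$ corrections are needed, whatever the analyses are. A second fold supplies these corrections and so leaks less than the first. A third fold corrects the second, and after logarithmically many folds almost nothing leaks.

### 1.2 Related work

**Self-training and prediction-powered inference.** The doubly robust loss of Zhu et al. (2023) is closely related to prediction-powered inference (Angelopoulos et al., 2023). Cross-fitting allows one teacher to be trained on the labeled data (Zrnic and Candès, 2024). These results do not cover repeated adaptive use.

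**Adaptive statistical queries.** Dwork et al. (2015a) and Bassily et al. (2016) use differential privacy to answer adaptively chosen expectations of functions of *one* example. Lyu and Talwar (2024) and Gribelyuk et al. (2026) study the optimal dependence on the accuracy. Huh (2026) answers such queries efficiently, with a number of samples logarithmic in $k$, when the distribution is dense with respect to a known one. This includes classification with a known covariate distribution.

**Arbitrary analyses.** The closest work is Feldman and Steinke (2017), from whom we take the approximate-median criterion. They need $\tilde O(w\sqrt k)$ samples; see also Blanc (2023). On a finite domain $\mathcal Z$, running private multiplicative weights (Hardt and Rothblum, 2010) on disjoint blocks of $w$ examples gives order $w^{3/2}\sqrt{\log|\mathcal Z|}\log k$. To our knowledge these are the best previous bounds. With no covariates, our theorem gives $\tilde O(w\log^2|\mathcal Z|\log k)$, which is nearly optimal in $w$ but worse in $\log|\mathcal Z|$.

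A better statistical-query mechanism, applied to blocks as a black box, cannot give this result. A block carries order $w$ bits. General distributions on $w$ bits require $\Omega(\min\{\sqrt k,\sqrt w\})$ samples (Steinke and Ullman, 2015), and here each sample is a whole block. One has to use the independence of the examples inside a block.

**Techniques.** Lemma 1 is modeled on reverse hypercontractivity (Borell, 1982; Mossel et al., 2013) and uses the standard tensorization by the reverse Minkowski inequality. The usual noise operator resamples from the true distribution, which would require fresh labels, whereas ours requires only unlabeled data. We also use transcript compression (Dwork et al., 2015b), random feedback as in label-efficient prediction (Cesa-Bianchi et al., 2005), and multiplicative weights. Theorem 3 uses multiaccuracy updates for loss minimization (Hébert-Johnson et al., 2018; Gopalan et al., 2023) and the information bound of Russo and Zou (2016).

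## 2 Reusable Labels

Let $P$ be a distribution on $\mathcal Z=\mathcal X\times\mathcal Y$, where $|\mathcal Y|=K$ and $\mathcal X$ is arbitrary. A mechanism holds $m$ unlabeled samples from $P_X$ and $n$ labeled samples from $P$, all independent. An analyst, who may be randomized and may know $P$, sees these data only through the mechanism's answers. All maps are assumed measurable, and $Pf$ denotes the expectation of $f$ under $P$.

A *block* is a sample from $P^w$. An *analysis* is a possibly randomized map $\varphi$ from blocks to a specified set of at most $Q$ real numbers. An answer $a$ is *valid* for $\varphi$ if, on a fresh block,
$$\Pr(\varphi\le a)\ge0.4\qquad\text{and}\qquad\Pr(\varphi\ge a)\ge0.4 .$$
A valid answer lies in every interval that contains $\varphi$ with probability greater than $0.6$. It therefore inherits the error bounds of the analysis.

### 2.1 Motivating example: Mean estimation

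The following standard example shows that direct reuse fails. Let $X$ be uniform on $\{1,\dots,k\}$ with $k\le n$, and let $Y$ be an independent uniform sign. With a teacher that predicts zero, the doubly robust mean estimator is the labeled average.

The analyst first estimates $\mathbb E[Y\mathbf 1\{X=t\}]$ for each $t$ and receives $W_t/n$, where $W_t=\sum_iY_i\mathbf 1\{X_i=t\}$. The analyst then forms a new teacher $\hat f(t)=\operatorname{sign}(W_t)$ and estimates $\mathbb E[Y\hat f(X)]=0$ by the same labeled average. Since $\mathbb EW_t^2=n/k$ and $\mathbb EW_t^4\le4(n/k)^2$, Hölder's inequality gives
$$\mathbb E\Big[\frac1n\sum_t|W_t|\Big]\ge\frac12\sqrt{\frac kn}.$$
Matching the error $w^{-1/2}$ of one fresh block thus takes order $kw$ labels, as many as splitting does.

### 2.2 Guarantee for general analyses

Fix a failure probability $\beta\in(0,1)$ and a sufficiently large universal constant $C_0$. Put
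$$\Lambda=\log(8wK),\qquad\lambda=\lceil C_0\log(w\Lambda/\beta)\rceil .$$

**Theorem 2.** *Let $Q\ge2$ and $k'=k\lceil\log_2Q\rceil$. There is a mechanism with*
$$n=O\big(w\Lambda^2\lambda^{15}\log(2k')\big),\qquad m=w(k'+w\Lambda)\,\lambda^{O(1)}\log(2k')$$
*such that, for every $P$ and every analyst, its answers to $k$ adaptively chosen analyses are all valid with probability at least $1-\beta$.*

Section 3 describes the mechanism, and Appendices A–D contain the proof. We have not optimized the power of $\lambda$. The factor $w\log k$ cannot be improved, as Appendix E shows.

**Proposition 1.** *Let $w\ge25$ and $k\ge16$. There are $k$ fixed analyses, with $K=2$, $Q=w+1$ and known $P_X$, for which returning all answers validly with probability $1/2$ under every $P_{Y|X}$ requires $n\ge w\log k/100$.*

On a large covariate space, the total $m+n$ must be $\Omega(\sqrt k)$ already for constant $w$ (Steinke and Ullman, 2015). Theorem 2 shows that this polynomial growth can be confined to the unlabeled data.

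An analysis may also use $m_0$ fresh unlabeled examples of its own. To allow this, attach $\lceil m_0/w\rceil$ independent covariates to every example. This enlarges $\mathcal X$ and $m$, and leaves $n$ unchanged.

For instance, take as analyses the $d$ coordinates of the gradient of the doubly robust loss, computed from $w$ labeled and $m_0$ unlabeled examples. Clip them to a known interval containing the coordinates of the true gradient, and round to precision $\zeta$. By Chebyshev's inequality, valid answers form a vector $\hat g$ with
$$\|\hat g-\mathbb E\nabla_\theta\ell_\theta(X,Y)\|_2\le2\sqrt{\frac{\operatorname{tr}\Sigma_\theta^{\hat f}}{m_0+w}}+2\sqrt{\frac{\operatorname{tr}\Sigma_\theta^{Y-\hat f}}{w}}+\zeta\sqrt d .$$
As in Zhu et al. (2023), the two matrices are the covariances of the pseudo-labeled gradient and of its difference from the labeled gradient. The bound now holds simultaneously for adaptively chosen parameters, losses and teachers.

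### 2.3 The case of released models

Suppose now that $P_X$ is known and that we have a teacher $g(y\mid x)$ with
$$\mathbb E_X\,\mathrm{KL}\big(P_{Y|X}\,\|\,g(\cdot\mid X)\big)\le h .$$
The uniform teacher always satisfies this with $h=\log K$.

In round $t$ the analyst submits a parameter set $\Theta_t$, a loss $\ell_\theta(x,y)\in[0,1]$ with risk $L_t(\theta)=P\ell_\theta$, and a randomized training algorithm $\mathsf A_t:\mathcal Z^w\to\Theta_t$. Let $L_t^\star$ be the $2/3$-quantile of the risk of $\mathsf A_t$ trained on a fresh block. The mechanism *succeeds* if, in each of $k$ rounds, it releases $\theta_t\in\Theta_t$ with $L_t(\theta_t)\le L_t^\star+\alpha$.

**Theorem 3.** *Let $\alpha\in(0,1)$.*

*(a) There is a mechanism that succeeds with probability at least $1-\beta$ using*
$$n=O\big(w\min\{k,h/\alpha^2\}\big)+(w+\alpha^{-2})\log(2k)\,\mathrm{polylog}\big(2wK/(\alpha\beta)\big).$$

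*(b) There are universal constants $c_1,C_1>0$ such that the following holds for $K=2$. If $h\le1$, $\alpha^2\le c_1h$ and $wh\ge C_1$, then any mechanism that succeeds with probability $1/2$ on every instance needs $n\ge c_1w\min\{k,h/\alpha^2\}$.*

Appendix F contains the proof. The mechanism in (a) trains a student on pseudo-labels alone and checks it with Theorem 2. It spends fresh labels only when the check fails, and each failure improves the teacher.

## 3 The Mechanism

A *query* is a function $q:\mathcal Z^w\to[0,1]$, and its value is $\bar q=P^wq$. It suffices to estimate such values to within $0.1$, since binary search then finds valid answers. Throughout, let
$$\tau=\lambda^{-2},\qquad\rho=\lambda^{-3},\qquad G=\lambda^3+1 .$$

### 3.1 A model built from one fold

A *fold* with parameter $r\ge3$ is a $w\times s$ array $S=(Z_{ia})$ of independent labeled examples, where $s=\lceil64r\Lambda^2\rceil$. Given an unlabeled block $X'\sim P_X^w$, define the finite measures
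$$\nu_i=\frac1s\sum_{a=1}^s\delta_{Z_{ia}}+e^{-\Lambda}\sum_{y\in\mathcal Y}\delta_{(X_i',y)},\qquad\nu=\nu_1\otimes\dots\otimes\nu_w .$$
Position $i$ of a synthetic block is thus an example from row $i$ or, with small weight, an unlabeled point with a pseudo-label.

A *model* is a fold together with a bounded function $c:\mathcal Z^w\to\mathbb R$, initially zero. Define
$$F(c)=\mathbb E_{X'}\log\int e^c\,d\nu,\qquad\mu_c(q)=\mathbb E_{X'}\frac{\int qe^c\,d\nu}{\int e^c\,d\nu},\qquad\Delta(c)=P^wc-F(c).$$

To *predict* $q$, the model estimates $\mu_c(q)$ by averaging over fresh unlabeled blocks and rounds to a multiple of $\rho$. A prediction takes one of $G$ values. If at most $M$ predictions are made, we use $O(\rho^{-2}(\lambda+\log M))$ unlabeled blocks for each. By Hoeffding's inequality, every prediction is then within $\rho$ of its target $\mu_c(q)$, except with probability $e^{-\lambda}$. Each integral is a sum of $(s+K)^w$ terms, which makes the running time exponential.

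**Lemma 1.** *For every fixed bounded $c$, we have $\Delta(c)\le w\Lambda$ for every fold, and*
$$\mathbb E_S\,e^{r\Delta(c)}\le2 .$$

The second bound holds for every function of a block, with no dependence on its range or sensitivity. The next lemma turns it into a bound on the corrections that a model can need.

**Lemma 2.** *Suppose that during an interaction a model undergoes finitely many updates $c_{t+1}=c_t+\gamma_tq_t$, with real $\gamma_t$. Then*
$$\sum_t\gamma_t\big(\bar q_t-\mu_{c_t}(q_t)\big)\le R+\frac18\sum_t\gamma_t^2\tag{1}$$
*always holds with $R=1+w\Lambda$. Suppose further that, once all randomness other than the fold is fixed, the final $c$ has at most $e^b$ possible values. Then (1) holds with $R=1+(b+\lambda)/r$, except with probability $2e^{-\lambda}$.*

### 3.2 Accuracy on average

We first build an *oracle of capacity $U$*, which accepts at most $U$ queries. Put
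$$N_*=\lambda^7,\qquad N_0=U,\qquad N_1=\min\{U/2,\ w\Lambda N_*\},\qquad N_{j+1}=N_j/2\quad(j\ge1).$$
Let $L$ be the first index with $N_L\le2N_*$. Then $L\le\lambda$, and $N_j\ge N_*$ for $1\le j\le L$. Each level $j<L$ has its own model, with $r=\lambda^6$. Queries enter at level $0$.

- **At level $j<L$,** the model predicts $q$, giving $a_j$. Then, with probability $p_j=N_{j+1}/N_j$, it forwards $q$ to level $j+1$, receives $a_{j+1}$, and updates $c\leftarrow c+(a_{j+1}-a_j)q$. In either case it returns $a_j$.
- **At level $L$,** the answer is the average of $q$ over $\lambda^7$ fresh labeled blocks.

If some level $j$ would receive more than $2N_j$ queries, the oracle aborts and returns zero from then on.

**Proposition 2.** *The oracle uses $O(w\Lambda^2\lambda^{14})$ labels, whatever the value of $U$. Against any analyst, its answers $o_t$ satisfy $\sum_t(o_t-\bar q_t)^2\le\tau^2U$, except with probability $O(\lambda^7e^{-\lambda})$.*

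For accuracy on average, the label cost therefore does not depend on the number of queries at all.

### 3.3 Accuracy of every answer

To answer all of $k'$ queries accurately, we use a second chain of models to detect errors, and oracles to settle disagreements. Put
$$J=1+\lceil\log_2(w\Lambda)\rceil\le\lambda,\qquad U_j=2^{J-j+1}\lambda^5\quad(1\le j\le J),$$
$$T=k'+2U_1,\qquad B=\log(2TG+1).$$

There are $J+1$ predictors. Predictors $0,\dots,J-1$ are models with $r=2B/\tau^2$. Predictor $J$ returns the average of $q$ over a fixed holdout of $\lceil2\tau^{-2}(U_JB+\log k'+\lambda)\rceil$ labeled blocks, rounded to a multiple of $\rho$. *Link $j$* joins predictors $j-1$ and $j$, and has its own oracle of capacity $U_j$. All components use independent data.

On a query $q$, the mechanism repeats the following *pass* until it answers.

1. Compute the predictions $a_0,\dots,a_J$.
2. If $|a_{j-1}-a_j|\le9\tau$ for every $j$, answer $a_0$.
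3. Otherwise raise an *alarm* at the smallest $j$ for which this fails. Send $q$ to the oracle of link $j$ and receive $o$. For each $i\in\{j-1,j\}$ with $i<J$, update model $i$ by $c\leftarrow c+(o-a_i)q$.

The mechanism aborts once some link $j$ has processed $U_j$ alarms. There are therefore at most $T$ passes.

**Proposition 3.** *Against any analyst, this mechanism answers all $k'$ queries to within $10/\lambda$, except with probability $O(\lambda^8e^{-\lambda})$.*

## 4 Conclusions

With finitely many classes and enough unlabeled data, adaptivity costs only a polylogarithmic factor in labels, for arbitrary analyses that report a number. For released models the cost is governed by the teacher's error, and in the worst case fresh labels are needed for about $h/\alpha^2$ rounds.

These results concern sample complexity. We do not know which nonlinear analyses admit a polynomial-time mechanism with the same label cost. The optimal dependence on $\log K$, and the case of mismatched covariate distributions, also remain open.

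## Appendix A: Proof of Lemma 1

For the analysis only, give $X_i'$ a true label $Y_i'$, so that $Z_i'=(X_i',Y_i')\sim P$. Then
$$\nu_i\ge\tilde\nu_i:=\frac1s\sum_a\delta_{Z_{ia}}+e^{-\Lambda}\delta_{Z_i'} .$$
Keeping only the atom $(Z_1',\dots,Z_w')$ gives $F(c)\ge P^wc-w\Lambda$, which is the first claim.

**One coordinate.** For bounded $c:\mathcal Z\to\mathbb R$ and a row $Z_1,\dots,Z_s$, put
$$\mathsf Tc=\mathbb E_{Z'}\log\Big(\frac1s\sum_ae^{c(Z_a)}+e^{-\Lambda}e^{c(Z')}\Big).$$
We show that
$$\mathbb E\,e^{r(Pc-\mathsf Tc)}\le1+e^{-r\Lambda}.\tag{2}$$

Let $H=4\Lambda$. Since $\Lambda\ge2$, we have $H-1-\log H\ge2\Lambda$. Adding a constant to $c$ does not change $Pc-\mathsf Tc$. By continuity, we may therefore assume that $f=\min\{e^c,H\}$ satisfies $Pf=1$. Put
$$u=\frac1s\sum_af(Z_a),\qquad D=-P\log f=P(f-1-\log f).$$
On $(0,H]$ we have $x-1-\log x\ge(x-1)^2/(2H)$. Hence
$$\operatorname{Var}(f)\le2HD,\qquad\Lambda\,P(f=H)\le D/2 .$$

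Let $\omega=P(c-\Lambda-\log H)_+$. Pointwise,
$$c\le\log f+\Lambda\mathbf 1\{f=H\}+(c-\Lambda-\log H)_+ ,$$
so $Pc\le-D/2+\omega$. Since $u\le H$, we also have
$$\mathsf Tc\ge\mathbb E_{Z'}\max\{\log u,\ c(Z')-\Lambda\}\ge\max\{\log u+\omega,\ Pc-\Lambda\}.$$
Together these give
$$Pc-\mathsf Tc\le\min\{-D/2-\log u,\ \Lambda\}.\tag{3}$$

For $r\ge3$ and $u\ge1/2$, we have
$$u^{-r}\le\tfrac12\big(1+e^{2r(1-u)}\big).$$
Indeed, the two sides agree at $u=1$, and the right side minus the left has derivative $r(u^{-r-1}-e^{2r(1-u)})$. This is nonnegative for $u\ge1$, because $(r+1)\log u\le2r(u-1)$. It is nonpositive on $[1/2,1]$, because there $\log(1/u)\le1.4(1-u)$ and $1.4(r+1)\le2r$.

Apply $e^x\le1+x+x^2$, valid for $x\le1$, with $x=(2r/s)(1-f)$. As $s\ge16rH\Lambda$,
$$\mathbb Ee^{2r(1-u)}\le\exp\big(4r^2\operatorname{Var}(f)/s\big)\le\exp(8r^2HD/s)\le e^{rD/2}.$$
By (3), the event $u\ge1/2$ contributes at most $e^{-rD/2}\cdot\frac12(1+e^{rD/2})\le1$ to the left side of (2).

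The Chernoff bound for variables in $[0,H]$ with mean one gives $\Pr(u<1/2)\le e^{-s/(8H)}\le e^{-2r\Lambda}$. By (3), this event contributes at most $e^{-r\Lambda}$. This proves (2).

**Tensorization.** Let $\mathsf T_i$ be the operator $\mathsf T$ acting on coordinate $i$ with row $i$. It is monotone and commutes with adding constants. Log-sum-exp is convex, so Jensen's inequality lets us move the expectations over $Z_w',Z_{w-1}',\dots$ inward one at a time. This gives
$$F(c)\ge\mathbb E_{Z'}\log\int e^c\,d(\tilde\nu_1\otimes\dots\otimes\tilde\nu_w)\ge\mathsf T_1\cdots\mathsf T_wc .$$

Define $\mathsf M_i\psi=-r^{-1}\log\mathbb E_{\text{row }i}\,e^{-r\psi}$. For $i<w$, we claim that $\mathsf M_w\mathsf T_i\psi\ge\mathsf T_i\mathsf M_w\psi$. First, $\mathsf M_w$ is concave, so moving it inside $\mathbb E_{Z_i'}$ can only decrease the value. Second, the functional $\|v\|_{-r}=(\mathbb Ev^{-r})^{-1/r}$ is homogeneous and superadditive on positive functions, by the reverse Minkowski inequality. Moving $\mathsf M_w$ inside the log-sum-exp therefore also decreases the value. This proves the claim.

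Let $\delta=r^{-1}\log(1+e^{-r\Lambda})$, and let $P_w$ integrate out the last coordinate. By the claim and (2),
$$\mathsf M_w\mathsf T_1\cdots\mathsf T_wc\ge\mathsf T_1\cdots\mathsf T_{w-1}\mathsf M_w\mathsf T_wc\ge\mathsf T_1\cdots\mathsf T_{w-1}(P_wc)-\delta .$$
Induction on $w$ yields $\mathsf M_1\cdots\mathsf M_wF(c)\ge P^wc-w\delta$. Equivalently,
$$\mathbb E_Se^{r\Delta(c)}\le(1+e^{-r\Lambda})^w\le\exp(we^{-\Lambda})\le2 .\qquad\blacksquare$$

## Appendix B: Proof of Lemma 2

Hoeffding's lemma, applied for each $X'$ to the probability measure proportional to $e^c\nu$, gives
$$F(c+\gamma q)\le F(c)+\gamma\mu_c(q)+\gamma^2/8 .$$
Sum over the updates. The final $c$ satisfies $P^wc=\sum_t\gamma_t\bar q_t$, so (1) holds with $R=F(0)+\Delta(c)$. Here $F(0)=w\log(1+Ke^{-\Lambda})\le1$.

The first claim now follows from $\Delta(c)\le w\Lambda$. For the second, condition on all randomness other than the fold. By Lemma 1 and Markov's inequality, each possible $c$ has $\Delta(c)>(b+\lambda)/r$ with probability at most $2e^{-b-\lambda}$. A union bound completes the proof. $\blacksquare$

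## Appendix C: Proof of Proposition 2

The folds contain $O(w\Lambda^2\lambda^7)$ examples. Level $L$ answers at most $4N_*$ queries, using at most $4w\lambda^{14}$ examples. This gives the label count.

For a query that reaches level $j$, write $e_j=a_j-\bar q$. Let $E_j$ be the sum of $e_j^2$ over those queries, and let $E_j'$ be the sum over the ones that are forwarded. Except with probability $O(\lambda^7e^{-\lambda})$, the following four statements hold.

**(i) The oracle does not abort.** For $j\ge1$, the number of queries that reach level $j$ is dominated by a binomial variable with mean $N_j\ge N_*$. It exceeds $2N_j$ with probability at most $e^{-N_j/3}$.

**(ii) Every prediction is within $\rho$ of $\mu_c(q)$, and every answer at level $L$ is within $\rho$ of $\bar q$.** This follows from Hoeffding's inequality, since fresh data are used each time.

**(iii) Model $j$ satisfies (1) with**
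$$R_j=\begin{cases}1+(2N_j\log G+\lambda)/r&\text{if }p_j=1/2,\\1+w\Lambda&\text{otherwise.}\end{cases}$$
Indeed, fold $j$ affects the interaction only through at most $2N_j$ predictions. Once the other randomness is fixed, these predictions determine the whole run. The final $c$ thus has at most $G^{2N_j}$ values, and Lemma 2 applies.

**(iv) For every $j<L$, we have $p_jE_j\le(1+1/\lambda)(E_j'+2\lambda^2)$.** The error $x=e_j^2\in[0,1]$ is determined before the forwarding indicator $\xi$ is drawn. With $\kappa=1/(\lambda+1)$, conditionally on the past,
$$\mathbb Ee^{-\kappa\xi x}\le\exp\big(-p_j\kappa(1-\kappa)x\big).$$
The associated supermartingale gives $(1-\kappa)p_jE_j\le E_j'+\lambda/\kappa$, except with probability $e^{-\lambda}$.

Assume (i)–(iv). On a forwarded query, the step is $\gamma=e_{j+1}-e_j$, and $\bar q-\mu_c(q)$ is within $\rho$ of $-e_j$. Summing over forwarded queries, (1) gives
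$$-\sum\gamma e_j\le R_j+\sum\big(\gamma^2/8+\rho|\gamma|\big).$$
Since $e_j^2-e_{j+1}^2=-2\gamma e_j-\gamma^2$, and at most $2N_{j+1}$ queries are forwarded,
$$E_j'-E_{j+1}\le2R_j+\sum\big(2\rho|\gamma|-\tfrac34\gamma^2\big)\le2R_j+4\rho^2N_{j+1}.$$
Combine this with (iv) and divide by $N_{j+1}=p_jN_j$:
$$\frac{E_j}{N_j}\le\Big(1+\frac1\lambda\Big)\Big(\frac{E_{j+1}}{N_{j+1}}+4\rho^2+\frac{2R_j+2\lambda^2}{N_{j+1}}\Big).$$

If $p_j=1/2$, then $R_j/N_{j+1}\le4(\log G)/r+(1+\lambda)/N_{j+1}$. Otherwise $j=0$ and $N_1=w\Lambda N_*$, so $R_0/N_1\le2/N_*$. Also $\sum_{j<L}1/N_{j+1}\le2/N_*$ and $E_L/N_L\le2\rho^2$. Iterating over $L\le\lambda$ levels gives
$$\frac{E_0}U\le3\Big(2\rho^2+4\lambda\rho^2+\frac{8\lambda\log G}r+\frac{O(\lambda^2)}{N_*}\Big)=O(\lambda^{-5}\log\lambda).$$
This is at most $\lambda^{-4}=\tau^2$ when $C_0$ is large. $\blacksquare$

## Appendix D: Proofs of Proposition 3 and Theorem 2

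Set $U_0=U_{J+1}=0$ and $V_i=U_i+U_{i+1}$. Predictor $i$ takes part in at most $V_i$ alarms.

**Counting transcripts.** Fix $i\ge1$, and fix all randomness except the labeled data of predictor $i$. For each alarm involving this predictor, record the pass number, the link and the value $a_i$. There are at most $(2TG+1)^{V_i}=e^{V_iB}$ possible records.

The record determines the run. In a recorded pass, it supplies everything that step 3 needs from predictor $i$. In any other pass, the alarm is at the first disagreeing link not involving predictor $i$. If there is no such link, the mechanism answers $a_0$.

**The good event.** Except with probability $O(\lambda^8e^{-\lambda})$, the following hold.

- Every model prediction is within $\rho\le\tau$ of $\mu_c(q)$.
- The oracle of link $j$ has total squared error at most $\tau^2U_j$. This is Proposition 2, with the rest of the system acting as the analyst.
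- Model $i$ satisfies (1) with $R=\tau^2V_i$. For $i=0$, this holds because $\tau^2V_0=2^J\lambda\ge1+w\Lambda$. For $1\le i<J$, apply Lemma 2 with $b=V_iB$ and note that $1+(V_iB+\lambda)/r\le\tau^2V_i/2+\lambda\le\tau^2V_i$.
- In every pass, $|a_J-\bar q|\le\tau$. The queries lie in a set of at most $k'e^{U_JB}$ functions that does not depend on the holdout. By Hoeffding's inequality and a union bound, all their holdout averages are accurate to $\tau/2$. Rounding adds at most $\rho/2$.

**No link exhausts its budget.** Work on the good event. At an alarm involving predictor $i$, put $\gamma_i=o-a_i$ and $e=o-\bar q$. For $i<J$, the quantity $\bar q-\mu_c(q)$ is within $\tau$ of $\gamma_i-e$. Summing over these alarms, (1) gives
$$\frac78\sum\gamma_i^2\le\tau^2V_i+\sum|\gamma_i|(|e|+\tau)\le\tau^2V_i+\frac38\sum\gamma_i^2+\sum e^2+2\tau^2V_i .$$
Since $\sum e^2\le\tau^2V_i$, we obtain
$$\sum\gamma_i^2\le8\tau^2V_i.\tag{4}$$
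For $i=J$, the same bound follows from $\gamma_J^2\le2e^2+2\tau^2$.

At each alarm of link $j$ we have $|\gamma_{j-1}-\gamma_j|>9\tau$, and hence $\gamma_{j-1}^2+\gamma_j^2>40\tau^2$. If the link processed $U_j$ alarms, (4) would give
$$40\tau^2U_j<8\tau^2(U_{j-1}+2U_j+U_{j+1})\le36\tau^2U_j ,$$
a contradiction. The mechanism therefore answers every query, with error at most $9\tau J+\tau\le10/\lambda$. This proves Proposition 3.

**From queries to analyses.** For large $C_0$, the error is at most $0.1$ and the failure probability is at most $\beta$. Let $v_1<\dots<v_{Q'}$ be the possible values of an analysis $\varphi$. Let $q_i(z)$ be the probability, over the coins of $\varphi$, that $\varphi(z)\le v_i$. Assign the estimate $0$ to index $0$ and the estimate $1$ to index $Q'$.

Binary search with at most $\lceil\log_2Q\rceil$ queries finds an index $i$ whose estimate is at least $1/2$, while that of $i-1$ is below $1/2$. Then $\Pr(\varphi\le v_i)\ge0.4$ and $\Pr(\varphi<v_i)\le0.6$, so $v_i$ is valid.

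Finally, $B=O(\log k'+\lambda)$. The oracles use $O(w\Lambda^2\lambda^{15})$ labels, the folds of Section 3.3 use $O(w\Lambda^2\lambda^5B)$, and the holdout uses $O(w\lambda^9B)$. There are $O(\lambda T)$ predictions in all, which gives the bound on $m$. This proves Theorem 2. $\blacksquare$

## Appendix E: Proof of Proposition 1

Let $X$ be uniform on $\{\pm1\}^k$, and let $I$ be a uniformly random index. Let $Y\in\{\pm1\}$ satisfy $\mathbb E[Y\mid X]=5X_I/\sqrt w$. Analysis $t$ reports the average of $YX_t$ over the block.

By Chebyshev's inequality, a valid answer is within $2/\sqrt w$ of $5\cdot\mathbf 1\{t=I\}/\sqrt w$. Valid answers therefore identify $I$. Each labeled example has divergence at most $25/w$ from one with a uniform label, so the data carry at most $25n/w$ nats about $I$. Fano's inequality gives $25n/w\ge\frac12\log k-\log2\ge\frac14\log k$. $\blacksquare$

## Appendix F: Proof of Theorem 3

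**Part (a).** Let $\varepsilon=\alpha/10$ and $w'=\lceil100/\varepsilon^2\rceil$. Use Theorem 2 with blocks of size $w+w'$ and failure probability $\beta/2$. The average loss of a model on $w'$ fresh examples, rounded to a multiple of $\varepsilon$, is within $\varepsilon$ of its risk with probability at least $0.99$. A valid answer to this analysis is thus an estimate $\hat L(\theta)$ within $\varepsilon$ of $L_t(\theta)$.

Write $P_g$ for the law of $X\sim P_X$ with a label drawn from the current teacher. In round $t$, proceed as follows.

1. Submit the analysis that runs $\mathsf A_t$ on $w$ examples and reports the rounded average loss on the other $w'$. Call the answer $v$.
2. Choose a student $\theta$ that minimizes $P_g\ell_\theta$ over $\Theta_t$ to within $\varepsilon$. If $\hat L(\theta)\le v+7\varepsilon$, release it.
3. Otherwise run $\mathsf A_t$ on fresh blocks until its output $\theta'$ has $\hat L(\theta')\le v+2\varepsilon$. Release $\theta'$. With $q=\ell_\theta-\ell_{\theta'}$, replace the teacher by $g'(y\mid x)\propto g(y\mid x)e^{2\varepsilon q(x,y)}$.

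Suppose all answers are valid. The analysis in step 1 reports at most $L_t^\star+\varepsilon$ with probability at least $2/3-0.01>0.6$. Hence $v\le L_t^\star+\varepsilon$, and every released model has risk at most $L_t^\star+9\varepsilon$.

In step 3, we have $L_t(\theta)>v+6\varepsilon$ and $L_t(\theta')\le v+3\varepsilon$. Thus $Pq\ge3\varepsilon$, while $P_gq\le\varepsilon$ by the choice of $\theta$. By Hoeffding's lemma, the update changes the teacher's excess log-loss by at most
$$-2\varepsilon(Pq-P_gq)+2\varepsilon^2\le-2\varepsilon^2 .$$
Step 3 is therefore completed at most $M=\min\{k,h/(2\varepsilon^2)\}$ times.

Call a training attempt *good* if $L_t(\theta')\le v+\varepsilon$ or if $v$ is invalid. Validity of $v$ implies the first event with probability at least $0.4-0.01$. Each attempt is thus good with conditional probability at least $0.39$. For a suitable $N=O(M+\log(2/\beta))$, the probability that $N$ attempts are made and at most $M$ are good is at most $\beta/2$.

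When all answers are valid, each good attempt completes step 3. A reserve of $N$ blocks and a total of $2k+N$ analyses therefore suffice with probability $1-\beta$. This gives the stated label count.

**Part (b).** Let $d=\lfloor wh^2/(360\alpha)^2\rfloor$. For small $c_1$ and large $C_1$, we have $d\ge wh\ge640$. Draw $u$ uniformly from $\{\pm\sqrt{h/d}\}^d$. Let $X\sim\mathcal N(0,I_d)$ and $Y=\operatorname{sign}(\langle u,X\rangle+\xi)$, where $\xi$ is an independent standard normal variable.

The uniform teacher has excess log-loss at most $\mathbb E(\mathbb E[Y\mid X])^2\le\mathbb E\langle u,X\rangle^2=h$. Consequently, the mutual information between $u$ and the mechanism's data is at most $nh$. For a unit vector $\theta$, the classifier $\operatorname{sign}\langle\theta,x\rangle$ has zero-one risk
$$L(\theta)=\frac12-\frac1\pi\arcsin\frac{\langle\theta,u\rangle}{\sqrt{1+h}} .$$
Also, $\mathbb E[YX]=\kappa u$ with $\kappa=\sqrt{2/(\pi(1+h))}\in[1/2,1]$.

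Let $\sigma_t=\theta_1+\dots+\theta_t$ be the sum of the released models. In round $t$, the analyst takes $\Theta_t$ to be the unit vectors orthogonal to $\sigma_{t-1}$. Then $\|\sigma_t\|^2=t$. Let $\Pi_t$ be the projection onto $\sigma_{t-1}^\perp$. The algorithm $\mathsf A_t$ returns $W/\|W\|$, where $W=w^{-1}\sum_iY_i\Pi_tX_i$. This analyst does not use $u$.

Suppose that $\|\Pi_tu\|^2\ge h/2$. Then $\langle W,u\rangle$ has mean at least $h/4$ and variance at most $h/w$, and $\mathbb E\|W\|^2\le h+d/w\le2d/w$. With probability at least $0.8$, both $\langle W,u\rangle\ge h/8$ and $\|W\|^2\le20d/w$. In that case
$$\frac{\langle W,u\rangle}{\|W\|}\ge\frac h{36}\sqrt{\frac wd}\ge10\alpha .$$
Hence $L_t^\star\le1/2-2\alpha$, and a successful release has $\langle\theta_t,u\rangle\ge\alpha$.

Put $k_0=\min\{k,\lfloor h/(2\alpha^2)\rfloor\}$ and
$$\Gamma=\max\Big\{0,\ \max_{t\le k_0}\frac{\langle\sigma_t,u\rangle}{\sqrt t}\Big\}.$$
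We claim that success implies $\Gamma\ge\alpha\sqrt{k_0}$. If $\|\Pi_tu\|^2\ge h/2$ for all $t\le k_0$, then $\langle\sigma_{k_0},u\rangle\ge k_0\alpha$. Otherwise let $t+1$ be the first round in which this condition fails. Then $\langle\sigma_t,u\rangle>0$ and $\langle\sigma_t,u\rangle^2/t>h/2\ge\alpha^2k_0$. The claim follows, and so $\mathbb E\Gamma\ge\alpha\sqrt{k_0}/2$.

If $u$ were independent of the mechanism's data, we would have $\mathbb Ee^{z\Gamma}\le(k_0+1)e^{z^2h/(2d)}$ for every $z>0$. The Donsker–Varadhan inequality, optimized over $z$, therefore gives
$$\mathbb E\Gamma\le\sqrt{\frac{2h}d\big(nh+\log(k_0+1)\big)} .$$
Comparing the two bounds yields $nh+k_0\ge\alpha^2k_0d/(8h)\ge c_2k_0wh$ for a universal $c_2>0$. When $C_1\ge2/c_2$, it follows that $n\ge c_2wk_0/2$. $\blacksquare$
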